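# The accuracy of function values required by a modified secant equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A BFGS method based on a safeguarded Zhang–Xu secant equation is known to converge globally without convexity. We determine how far this result extends to inexact function values. Gradients are assumed exact and Lipschitz continuous, the level set is bounded, and any Wolfe step is allowed. Errors below $\exp(-C\varepsilon^{-6})$ cannot prevent the method from reaching gradient norm $\varepsilon$. For $n\ge3$, an Armijo parameter below $1/3$ and small $\varepsilon$, we construct a problem on which suitably chosen errors of size at most $\exp(-\varepsilon^{-6})$ and suitably chosen strong Wolfe steps keep the gradient norm above $\varepsilon$ forever. Its Lipschitz constant and initial optimality gap are bounded independently of $\varepsilon$. Thus the number of correct digits needed in the worst case is of order $\varepsilon^{-6}$. If $n\le2$, or if the function-value correction is capped, no bounded error can produce such a run.

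## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ has a Lipschitz continuous gradient $g$ and need not be convex. The BFGS method searches along $d_k=-B_k^{-1}g_k$ and updates $B_k$ so that $B_{k+1}s_k=y_k$, where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

On nonconvex functions this method can fail; see Dai [3], Mascarenhas [7] and Diao [4]. Li and Fukushima [6] restored convergence by adding a multiple of $s_k$ to $y_k$. Zhang, Deng and Chen [12] and Zhang and Xu [13] introduced a correction containing function values, which gains one order of accuracy in the curvature along $s_k$. The paper [1] combines the two ideas. Its Theorem 3.1 states that $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous.

The correction divides a difference of function values by $\|s_k\|^2$. In [1] it is switched off on long steps, has almost full weight on short steps, and is safeguarded only from below. This leads us to ask how large an error $\delta$ in the function values the convergence theorem can tolerate.

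Existing results on inexact values are favourable. For strongly convex functions and exact gradients, the analysis of BFGS by Xie, Byrd and Nocedal [11] gives progress down to gradient norm $O(\sqrt\delta)$; see also [9]. In that setting $O(\log(1/\varepsilon))$ correct digits suffice for tolerance $\varepsilon$. For nonconvex functions, Hamaguchi, Marumo and Takeda [5] prove an $O(\varepsilon^{-2})$ iteration bound for a regularized method under persistent errors, assuming that its matrices are bounded and uniformly positive definite. These results do not cover an update in which the errors can make the matrices unbounded, and we know of no earlier accuracy threshold for such an update.

For the method of [1], with exact Lipschitz gradients and a bounded level set, we prove the following.

* Errors $\delta\le\exp(-C\varepsilon^{-6})$ are harmless for tolerance $\varepsilon$ (Theorem 3.1).
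* If $n\ge3$, the Armijo parameter is below $1/3$ and $\varepsilon$ is small, errors $\delta\le\exp(-\varepsilon^{-6})$ can produce an infinite run with $\|g_k\|>\varepsilon$ for all $k$. The problem constants do not depend on $\varepsilon$ (Theorem 4.1).
* If $n\le2$, every infinite run has $\liminf\|g_k\|=0$, whatever $\delta$ is (Theorem 3.2).

The second statement is the main result. It is a worst-case statement, in which we choose the function, the errors and the step sizes. Every step satisfies the strong Wolfe conditions for both the true and the observed values, so the errors never cause a step to be wrongly accepted.

The upper bound uses the trace–determinant function of Byrd and Nocedal [2]. The practice of prescribing the iterates first and obtaining $f$ from Whitney's extension theorem follows Mascarenhas [7].

Section 2 states the method, Section 3 contains the convergence results, and Section 4 constructs the example.

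## 2 Modified secant equation with inexact values

The method receives exact gradients and observed values $\tilde f$ with $|\tilde f(x)-f(x)|\le\delta$ for all $x$. Put
$$\vartheta_k=6(\tilde f_k-\tilde f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \lambda_k=\frac{y_k^Ts_k}{\|s_k\|^2}.$$
Let $\rho_k=\exp(-\|s_k\|)$ if $\|s_k\|\le1$, and $\rho_k=0$ otherwise. For a constant $\gamma>0$, the secant vector of [1, (18)] can be written as
$$y_k^*=y_k+(\mu_k-\lambda_k)s_k,\qquad 
\mu_k=\gamma\|g_k\|^2+\max\Big\{\lambda_k+\frac{\rho_k\vartheta_k}{\|s_k\|^2},\,0\Big\}. \tag{2}$$
Thus $y_k^*$ and $y_k$ have the same component orthogonal to $s_k$, and $s_k^Ty_k^*=\mu_k\|s_k\|^2$.

**Algorithm 1** (the method of [1], with observed values).

**Step 1:** Choose $0<\sigma_1<\sigma_2<1$ and $x_0$. Set $B_0=I$ and $k=0$.

**Step 2:** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 3:** Choose any $s_k=\alpha_kd_k$ with $\alpha_k>0$ such that
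$$\tilde f(x_k+s_k)\le\tilde f(x_k)+\sigma_1g_k^Ts_k,\qquad g(x_k+s_k)^Ts_k\ge\sigma_2g_k^Ts_k. \tag{3}$$
Stop if no such step exists.

**Step 4:** Put $x_{k+1}=x_k+s_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*}. \tag{4}$$
Increase $k$ and return to Step 2.

A *run* is any sequence generated in this way. The strong Wolfe conditions require in addition that $|g_{k+1}^Ts_k|\le\sigma_2|g_k^Ts_k|$. The experiments in [1] use $B_0=I$, $\sigma_1=0.001$ and $\sigma_2=0.1$, and all our theorems cover these values.

## 3 Convergence analysis

We work under two assumptions.

**Assumption A.** The set $\{x:f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\inf f\le\Delta$.

**Assumption B.** The gradient is $L$-Lipschitz on $\mathbb R^n$.

Let $c_k$ be the cosine of the angle between $d_k$ and $-g_k$, and let $q_k=s_k^TB_ks_k/\|s_k\|^2$. The standard trace and determinant identities for (4) are
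$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{q_k}{c_k^2}+\frac{\|y_k^*\|^2}{s_k^Ty_k^*},\qquad \det B_{k+1}=\frac{\mu_k}{q_k}\det B_k. \tag{5}$$

**Lemma 3.1.** Under Assumptions A and B, every run satisfies
$$(1-\sigma_2)\|g_k\|c_k\le L\|s_k\|,\qquad \sum_k\|g_k\|^2c_k^2\le Z:=\frac{L(\Delta+2\delta)}{\sigma_1(1-\sigma_2)}, \tag{6}$$
where the sum is over the steps taken, and
$$\gamma\|g_k\|^2\le\mu_k\le 2\gamma L(\Delta+2\delta)+4L+\frac{12\delta}{\|s_k\|^2}. \tag{7}$$

**Proof:** The second condition in (3) and Assumption B give the first inequality in (6). Summing the first condition gives $\sigma_1\sum\|g_k\|c_k\|s_k\|\le\Delta+2\delta$, which proves the second inequality.

Next, $\|g_k\|^2\le2L(f(x_k)-\inf f)\le2L(\Delta+2\delta)$. First-order Taylor estimates at the two ends of the step give $|\vartheta_k|\le3L\|s_k\|^2+12\delta$. Since $|\lambda_k|\le L$, (7) follows. ∎

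**Lemma 3.2.** Let Assumptions A and B hold, and let $0<\varepsilon\le1$. Suppose that $\|g_i\|>\varepsilon$ and $\|y_i^*\|\le Q\|s_i\|$ for all $i<k$. Then
$$k\le C_1\varepsilon^{-6},\qquad \operatorname{cond}B_k\le\exp(C_1\varepsilon^{-6}),$$
where $C_1$ depends only on $n,\gamma,Q$ and an upper bound for $Z$.

**Proof:** Put $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$ and $\Lambda=Q^2/(\gamma\varepsilon^2)$. Let $t_i=q_i/(\Lambda c_i^2)$. Using (5), and $\ln t\le t-1$ twice, we obtain
$$\psi(B_{i+1}/\Lambda)-\psi(B_i/\Lambda)\le1-t_i+\ln t_i+\ln\frac{\Lambda c_i^2}{\mu_i}\le\frac{\Lambda c_i^2}{\gamma\varepsilon^2}-1.$$
By (6),
$$k+\psi(B_k/\Lambda)\le S:=\psi(I/\Lambda)+\frac{Q^2Z}{\gamma^2\varepsilon^6}=O(\varepsilon^{-6}).$$
Every eigenvalue $t$ of $B_k/\Lambda$ satisfies $t-\ln t-1\le S$, and hence $|\ln t|\le S+1$. ∎

**Theorem 3.1.** Let Assumptions A and B hold. There is a constant $C=C(n,L,\Delta,\gamma,\sigma_1,\sigma_2)$ with the following property. If $0<\varepsilon\le1$ and $\delta\le\exp(-C\varepsilon^{-6})$, then every run reaches an iterate with $\|g_k\|\le\varepsilon$ and $k\le C\varepsilon^{-6}$.

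**Proof:** We have $\delta\le1$. By (7), every step with $\|s_i\|^2\ge\delta$ satisfies $\|y_i^*\|\le Q\|s_i\|$, where $Q=2\gamma L(\Delta+2)+5L+12$.

Suppose that $\|g_i\|>\varepsilon$ for $i\le k$ and $\|s_i\|^2\ge\delta$ for $i<k$. Lemma 3.2 gives $k\le C_1\varepsilon^{-6}$ and $c_k\ge1/\operatorname{cond}B_k\ge\exp(-C_1\varepsilon^{-6})$. Any step $s$ along $d_k$ that satisfies the second condition in (3) has $\|s\|\ge(1-\sigma_2)\varepsilon c_k/L$. For sufficiently large $C$, it follows that
$$\|s\|^2\ge\delta,\qquad \tfrac12(\sigma_2-\sigma_1)|g_k^Ts|\ge2\delta.$$

There is a Wolfe step for the true function with parameters $(\sigma_1+\sigma_2)/2$ and $\sigma_2$ [8, Lemma 3.1]. By the second inequality it satisfies (3), so the run does not stop. By the first inequality, the induction continues whichever step is chosen. The bound on $k$ completes the proof. ∎

**Remark 3.1.** Suppose that $\vartheta_k$ is replaced by $\min\{\vartheta_k,C_0\|s_k\|^2\}$ for a fixed $C_0\ge0$. Then $\mu_k$ is bounded for every fixed $\delta$, and Lemma 3.2 shows that every infinite run has $\liminf\|g_k\|=0$. If $C_0\ge3L$, this cap never acts on exact values.

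In one or two variables the same conclusion holds without a cap.

**Theorem 3.2.** Let Assumptions A and B hold and let $n\le2$. For every $\delta<\infty$, every infinite run satisfies $\liminf\|g_k\|=0$.

**Proof:** Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$, and (6) gives $\sum c_k^2<\infty$. This is impossible for $n=1$, so let $n=2$. Below, $C$ denotes constants independent of $k$.

Put $h_k=\det B_k/q_k$, and let $v_k$ be a unit normal to $s_k$. The first two terms of (4) sum to $h_kv_kv_k^T$. For $z=g_{k+1}/\|g_{k+1}\|$ we therefore have
$$h_{k+1}(1-c_{k+1}^2)\le z^TB_{k+1}z\le h_k+\frac{(L+\mu_k\xi_k)^2}{\mu_k},\qquad \xi_k=\frac{|z^Ts_k|}{\|s_k\|}.$$
By (6) and Assumption B, $\xi_k\le\min\{1,C\|s_k\|\}$. Hence (7) gives $\mu_k\xi_k^2\le C$. Since $\mu_k\ge\gamma\varepsilon^2$, we obtain $h_{k+1}(1-c_{k+1}^2)\le h_k+C$. Summability of $c_k^2$ now implies $h_k\le Ck$ for $k\ge1$.

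It follows that $\operatorname{tr}B_{k+1}\le h_k+\mu_k+L^2/\mu_k\le Ck\mu_k$. By (5), $q_{k+1}=\mu_kh_k/h_{k+1}$, so
$$c_{k+1}^2\ge\frac{q_{k+1}}{\operatorname{tr}B_{k+1}}\ge\frac{h_k}{Ck\,h_{k+1}}.$$
The arithmetic–geometric mean inequality yields
$$\frac1K\sum_{k=1}^Kkc_{k+1}^2\ge\frac1C\Big(\frac{h_1}{h_{K+1}}\Big)^{1/K}.$$
The right side stays away from zero. The left side tends to zero by Kronecker's lemma, a contradiction. ∎

## 4 A counterexample

The example runs in phases. In each phase, a zigzag makes one eigenvalue of $B_k$ exponentially small, which permits an exponentially short Wolfe step. On that step a tiny error, divided by $\|s_k\|^2$, creates a huge eigenvalue. A long step then leads to a point where the gradient lies almost along the new eigenvector, so that the method nearly ignores it. The next zigzag takes place in the orthogonal plane.

Let $n=3$ and $\sigma_1<1/3$. Fix $R\ge4$ so large that $\kappa=2/(R-2)$ satisfies
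$$\kappa\le\sigma_2,\qquad \sigma_1<\tfrac13-\kappa.$$
The symbols $O$ and $o$ refer to $\varepsilon\to0$. They are uniform over all phases and steps, with constants depending only on $\gamma,\sigma_1,\sigma_2$. We write $x\cdot y$ for $x^Ty$.

We first construct $x_k,g_k,y_k^*,B_k$ such that
$$s_k\text{ is a positive multiple of }-B_k^{-1}g_k,\qquad y_k^*-y_k\in\mathbb Rs_k,\qquad\text{(4) holds}. \tag{8}$$
During this construction $\mu_k$ denotes $y_k^*\cdot s_k/\|s_k\|^2$. Function values for which (2) returns this number are chosen afterwards.

Given an orthonormal frame $(a,b,e)$, let $T=\operatorname{span}\{a,b\}$. A positive definite matrix $B$ and a vector $g$ split uniquely as
$$B=A+\beta pp^T,\qquad g=\hat g+\chi p,\qquad Ae=0,\quad p\cdot e=1,\quad \hat g\in T.$$
Here $\beta=e\cdot Be$, $p=Be/\beta$ and $\chi=g\cdot e$. The matrix $A$ is positive definite on $T$, and its inverse and determinant are taken there.

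For $\hat g\ne0$, let $u$ be the unit vector along $-A^{-1}\hat g$, and let $u^\perp\in T$ be a unit normal to $u$. In the construction $u$ is always close to $\pm a$, and we take $u^\perp$ close to $b$. Put
$$h=\frac{\det A}{u\cdot Au},\quad \omega=\hat g\cdot A^{-1}\hat g,\quad \eta=\frac{\chi}{\beta\omega},\quad p'=p-\eta\hat g,\quad \beta'=\frac{\beta}{1+\chi\eta}.$$

**Lemma 4.1.** Let $s$ be a positive multiple of $-B^{-1}g$. Its projection onto $T$ is $\ell u$ for some $\ell>0$, and
$$p'\cdot s=0,\qquad g=(1+\chi\eta)\hat g+\chi p',\qquad 
B-\frac{Bss^TB}{s\cdot Bs}=h\,u^\perp u^{\perp T}+\beta'p'p'^T. \tag{9}$$
In particular, $|s\cdot e|\le\ell\|p'-e\|$ and $g\cdot s=(1+\chi\eta)\ell\,\hat g\cdot u$.

**Proof:** The equation $Bd=-g$ is equivalent to $p\cdot d=-\chi/\beta$ and $Ad=-\hat g$. This identifies the projection and gives $\hat g\cdot d=-\omega$, whence $p'\cdot d=0$. The formula for $g$ is immediate, and it gives $-g\cdot d=\omega(1+\chi\eta)$. Expanding both sides shows that
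$$B-\frac{gg^T}{\omega(1+\chi\eta)}=A-\frac{\hat g\hat g^T}{\omega}+\beta'p'p'^T.$$
Finally, $A-\hat g\hat g^T/\omega=A-Auu^TA/(u\cdot Au)=h\,u^\perp u^{\perp T}$. ∎

We now fix the parameters:
$$\mu=2\gamma\varepsilon^2,\qquad r_0=\varepsilon,\qquad N_0=\lceil64\varepsilon^{-6}\rceil,$$
$$r_j=8^{-j}\varepsilon^6,\quad N_j=4^j\lceil\varepsilon^{-8}\rceil\quad(j\ge1),\qquad M_j=4^{N_j}\quad(j\ge0),\qquad M_{-1}=1.$$
For small $\varepsilon$,
$$5M_{j-1}+4/\mu\le r_{j+1}^{10}M_j\quad(j\ge0),\qquad 2N_j+2\le r_j^{-2}\quad(j\ge1). \tag{10}$$

Phase $j$ has its own frame $(a,b,e)=(a_j,b_j,e_j)$. Within it we write $r=r_j$ and $\tau=1/M_j$. At its first point we require
$$\|p-e\|\le r^{10},\quad \|\hat g-ra\|\le r^{10},\quad \|u+a\|\le\varepsilon^{5/2},\quad h\le1,\quad M_{j-1}\le\beta\le2M_{j-1}, \tag{11}$$
and, if $j\ge1$,
$$\chi=\varepsilon,\qquad \operatorname{tr}A\le r^{10}\beta. \tag{12}$$
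Phase 0 starts from $B_0=I$ and $g_0=\varepsilon a_0$. It satisfies (11) with $p=e$ and $\chi=0$.

Each phase consists of an opening step, then $N_j$ pairs of steps (backward, then forward), and then a short step.

| Step | $u$ is the unit vector along | $\ell$ |
|---|---|---|
| opening | the direction in (11) | $r$ |
| backward | $a-R\mu b$ | $\mu r$ |
| forward | $-a-\mu b$ | $3\mu r$ |
| short | $-a-\tau\mu b$ | $\tau\mu r$ |

The first three kinds are called *ordinary*. A *long* step joins the last point of a phase to the first point of the next.

**Lemma 4.2.** Suppose that phase $j$ starts as required. The ordinary steps can be completed so that (8) holds and all directions, including that of the short step, are those in the table. On every ordinary step,
$$\|y_k\|=O(\|s_k\|),\qquad |g_k\cdot s_k|=O(\|s_k\|^2),\qquad |g_{k+1}\cdot s_k|\le\kappa|g_k\cdot s_k|, \tag{13}$$
and $\mu_k=(1+o(1))\mu$. At the start of every ordinary or short step, $\|g\|=(1+o(1))\varepsilon$ and
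$$r/2\le\|\hat g\|\le2r,\qquad |\eta|\le4r^8,\qquad \|p'-e\|\le r^6,\qquad M_{j-1}/2\le\beta'\le2M_{j-1}. \tag{14}$$
Moreover, $\chi$ stays within $r^4$ of its initial value. At the start of the short step,
$$h\le1,\qquad \hat g\cdot u^\perp=(1+o(1))r,\qquad \hat g\cdot u=-(1+o(1))\tau\mu r. \tag{15}$$

**Proof:** Write $G=\hat g\cdot u^\perp$. Together with the assertions of the lemma, we prove by induction that at the start of the $i$th step after the opening one, $1\le i\le2N_j$,
$$|G-r|\le4\mu r,\qquad (R-2)\mu r\le-\hat g\cdot u\le(R+3)\mu r,\qquad h\le4^{-i},\qquad \operatorname{tr}A\le2/\mu. \tag{16}$$
On the opening step, (11) gives $G=o(\mu r)$ and $\hat g\cdot u=-(1+o(1))r$.

*The update.* Take $w=1$ on the opening step and $w=-1$ on the last forward step. On the other ordinary steps take $w=1$ if $G\le r$, and $w=-1$ otherwise. Set
$$z=\mu u+wu^\perp,\qquad y^*=\ell z,\qquad g_+=g+y^*+\nu s,$$
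where $\nu$ is still to be chosen. By Lemma 4.1, $B_+=A_++\beta'p'p'^T$ with
$$A_+=h\,u^\perp u^{\perp T}+zz^T/\mu,\qquad \det A_+=\mu h,\qquad \operatorname{tr}A_+\le2/\mu.$$
The new gradient has components
$$\chi_+=\chi+\nu\,s\cdot e,\qquad \hat g_+=(1+\chi\eta)\hat g+\ell z+\nu\ell\tilde u, \tag{17}$$
where $\tilde u=u-(s\cdot e)(p'-e)/\ell=u+O(r^{12})$.

*The next direction.* Let $u'$ be the next unit vector in the table. Then
$$A_+u'=\frac{z\cdot u'}{\mu}(z+\xi u^\perp),\qquad \xi=\frac{h\mu\,(u^\perp\cdot u')}{z\cdot u'},\qquad \frac{\det A_+}{u'\cdot A_+u'}\le\frac{h\mu^2}{(z\cdot u')^2}. \tag{18}$$

If $u'$ is backward or forward, then $u'\cdot u=-1+o(1)$ and $u'\cdot u^\perp=-t\mu$ with $R-o(1)\le t\le R+1+o(1)$. Thus $|z\cdot u'|\ge2\mu$ and $\xi=O(\mu)$. The last quotient in (18) is at most $h/4$.

If $u'$ is the short direction, then $u$ is forward and $w=-1$, so that $z=-\sqrt{1+\mu^2}\,b$. Thus $z\cdot u'\ge\tau\mu$. Since $h\le4^{-2N_j}=\tau^2$, we get $\xi=O(\tau\mu)$. The last quotient in (18) is at most 1.

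In both cases $A_+u'$ is parallel to $u^\perp+(w+o(1))\mu u$, which is almost orthogonal to $\tilde u$. Hence a unique $\nu$ makes $\hat g_+$ parallel to $A_+u'$. Both $|\hat g\cdot u|$ and $\mu r$ are $O(\ell)$, so (17) gives $\nu=O(1)$ and
$$\hat g_+=G_+\big(u^\perp+(w+o(1))\mu u\big),\qquad G_+=G+w\ell+O(r^9). \tag{19}$$
Furthermore, $\hat g_+\cdot u'^\perp=G_+(1+O(\mu^2))$. The rule for $w$ therefore gives the first inequality of (16), or the second relation of (15), at the next step.

If $u'$ is backward or forward, (19) gives $\hat g_+\cdot u'=-(t+w+o(1))\mu r$, as required in (16). If $u'$ is short, (18) gives the finer estimate
$$\hat g_+=(1+o(1))r\big(b+O(\tau\mu^2)a\big),$$
which proves the last relation of (15). In both cases $\hat g_+\cdot u'<0$, so $-A_+^{-1}\hat g_+$ is a positive multiple of $u'$. The bounds on the new $h$ follow from (18).

Since $p'\cdot s=0$, we have $|g_+\cdot s|=\ell|\hat g_+\cdot u|\le2\mu r\ell$, whereas $|g\cdot s|\ge(R-2)\mu r\ell$. Together with $\nu=O(1)$ and $|\hat g\cdot u|=O(\ell)$, this proves (13). Also $\mu_k=\mu\ell^2/\|s\|^2=(1+o(1))\mu$ and $\|\hat g_+\|=(1+o(1))r$.

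*The component outside $T$.* In phase 0, $\chi=\eta=0$ and $p=e$ throughout. Let $j\ge1$. As long as $|\chi|\le1$ and $\operatorname{tr}A\le r^{10}\beta$, the bound $\omega\ge\|\hat g\|^2/\operatorname{tr}A$ gives $|\eta|\le4r^8$. A step then changes $p$ by at most $8r^9$, decreases $\ln\beta$ by at most $4r^8$, and changes $\chi$ by $O(r^7)$.

There are at most $r^{-2}$ steps. Summing gives $\|p'-e\|\le r^6$, $\beta'\ge M_{j-1}/2$ and $|\chi-\varepsilon|\le r^4$. By (10), $\operatorname{tr}A_+\le2/\mu\le r^{10}\beta'$, so the induction continues. The estimate for $\|g\|$ follows from $g=\hat g+\chi p$. ∎

**Lemma 4.3.** The short and long steps can be completed, subject to (8), with the following properties.

1. The short step satisfies (13), with $\mu_k=M_j$, $\lambda_k=1+o(1)$ and $g_{k+1}\cdot s_k=0$.
2. The long step is $\ell_jb_{j+1}$, where $\ell_0=2$ and $\ell_j=\varepsilon^{-4}$ for $j\ge1$. It satisfies (2), $g_{k+1}\cdot s_k=0$ and $|g_k\cdot s_k|=O(r_j\ell_j)$.
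3. Phase $j+1$ starts with (11) and (12), in a frame satisfying
$$(a_{j+1},b_{j+1},e_{j+1})=(e_j,-b_j,a_j)+O(r_j^6). \tag{20}$$

**Proof:** *The short step.* Put $\bar u=s/\|s\|$. Take $y^*=M_js$ and the new gradient $\bar g=g-(g\cdot\bar u)\bar u$. By (15), $g\cdot s=-(1+o(1))\|s\|^2$, which proves part 1. The new matrix is
$$\bar B=h\,u^\perp u^{\perp T}+\beta'p'p'^T+M_j\bar u\bar u^T.$$
Both $u^\perp$ and $p'$ are orthogonal to $\bar u$, and $(\bar u,u^\perp,p')=(-a,b,e)+O(r^6)$. Projecting the formula for $g$ in (9) gives
$$\bar g=\bar Gu^\perp+\bar\chi p',\qquad \bar G=(1+o(1))r,\qquad \bar\chi=\chi+O(r^6),$$
with $\bar\chi=0$ if $j=0$.

*The new frame.* The direction $d=-\bar B^{-1}\bar g$ satisfies
$$\bar u\cdot d=0,\qquad u^\perp\cdot d=-\bar G/h,\qquad p'\cdot d=-\bar\chi/\beta'.$$
Here $h\le1$, and $\beta'\ge r^{-10}$ if $j\ge1$. Hence $b_+=d/\|d\|$ equals $-b+O(r^6)$, and $0<-\bar g\cdot b_+=O(r)$.

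Put $e_+=-\bar u$, and let $a_+$ be the unit vector near $e$ that is orthogonal to $b_+$ and $e_+$. This is the frame of phase $j+1$, and (20) holds. If $j=0$, then $a_+=e$ and $\bar g\cdot a_+=0$.

*The long step.* Take $s=\ell_jb_+$ and $g_+=\varepsilon e_++r_{j+1}a_+$. Here $\rho_k=0$ and $\lambda_k>0$. In accordance with (2), put $y^*=g_+-\bar g+\gamma\|\bar g\|^2s$. This proves part 2, and gives $\mu/4\le\mu_k\le1/4$. We can write
$$y^*=\mu_k\ell_j(z+t_2e_+),\qquad z=b_++t_1a_+,$$
$$t_1=\frac{r_{j+1}-\bar g\cdot a_+}{\mu_k\ell_j}=O(\varepsilon^3),\qquad t_2=\frac{\varepsilon}{\mu_k\ell_j}=O(\varepsilon^{-1}).$$
The plane orthogonal to $e_+$ is invariant under $\bar B$ and contains $s$. Therefore
$$B_+=M_je_+e_+^T+\tilde\beta a_+a_+^T+\mu_k(z+t_2e_+)(z+t_2e_+)^T,$$
where $0<\tilde\beta\le h+\beta'\|p'\|^2\le4M_{j-1}$. In the new frame, the splitting of $B_+$ is
$$\beta_+=M_j+\mu_kt_2^2,\qquad p_+=e_++\frac{\mu_kt_2}{\beta_+}z,\qquad A_+=\tilde\beta a_+a_+^T+\frac{\mu_kM_j}{\beta_+}zz^T.$$
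Thus $M_j\le\beta_+\le2M_j$, $\|p_+-e_+\|\le1/M_j$ and $\operatorname{tr}A_+\le5M_{j-1}$. Also $\chi_+=\varepsilon$ and $\hat g_+=r_{j+1}a_+-\varepsilon(p_+-e_+)$. By (10), all conditions in (11) and (12) hold except possibly those on $u$ and $h$.

To check these, solve $B_+d=-g_+$. The $b_+$-component gives $(z+t_2e_+)\cdot d=0$. The other components then give $a_+\cdot d=-r_{j+1}/\tilde\beta$ and $e_+\cdot d=-\varepsilon/M_j$. So the new $u$ points along
$$-a_++\Big(t_1+\frac{t_2\varepsilon\tilde\beta}{M_jr_{j+1}}\Big)b_+=-a_++O(\varepsilon^3).$$
Finally, $\det A_+\le\tilde\beta\mu_k$ and $u\cdot A_+u\ge\tilde\beta(u\cdot a_+)^2$, so $h\le1$. ∎

The two lemmas define an infinite sequence with $\|g_k\|=(1+o(1))\varepsilon$. We next locate its points. For $j\ge1$ put $D_j=2N_j\mu r_j$. Then
$$D_j=(4\gamma+o(1))2^{-j},\qquad D_{j+1}=D_j/2,\qquad r_j=O(\varepsilon^6D_j).$$
By (20), there are orthonormal vectors $E_0,E_1,W$ such that, with $E_j=E_{j\bmod2}$,
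$$(a_j,b_j,e_j)=(E_{j+1},(-1)^jW,E_j)+O(r_j^6). \tag{21}$$

**Lemma 4.4.** After a translation of the origin, the following hold.

1. Two points of one phase are at distance at least $1/6$ of the length of the path between them.
2. On phase $j\ge1$ we have $E_j\cdot x_k=(\frac23+o(1))D_j$, and this coordinate varies by $O(r_j^6)$.
3. Phase 0, the union of the odd phases, and the union of the positive even phases are at mutual distance at least 1. The sequence is bounded and has exactly two accumulation points.

**Proof:** Consider two or more consecutive steps of a phase. By the table, the backward steps among them have total length at most $\frac23+o(1)$ times that of the other steps. Each of those other steps advances along $-a_j$ by $1-o(1)$ times its length. The net advance is thus at least $\frac15-o(1)$ times the path length, which proves part 1.

Phase $j\ge1$ has length $O(D_j)$. By the table, (14) and (21), its total displacement along $E_{j+1}$ is $-(1+o(1))D_j$. Its $E_j$-coordinate varies by $O(r_j^6)$, and its $W$-coordinate by $O(\mu D_j)$. The following long step equals $(-1)^{j+1}\varepsilon^{-4}W+O(r_j^5)$.

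Consequently $E_0\cdot x_k$ and $E_1\cdot x_k$ converge. Choose the origin so that both limits are zero. Then part 2 follows from $D_{j+1}+D_{j+3}+\cdots=\frac23D_j$.

The same estimates show that the odd phases converge to one point and the positive even phases to another. Each of these two unions has diameter $O(1)$ and width $o(1)$ along $W$. Their distance is $\varepsilon^{-4}+O(1)$.

Phase 0 has diameter $O(\varepsilon^{-3})$, so it is far from the positive even phases. Its $b_0$-coordinate never increases, and the first long step lowers this coordinate by $2-o(1)$. Since $b_0=W+o(1)$, phase 0 is also at distance at least 1 from the odd phases. ∎

We use Whitney's theorem in the following form [10, Chapter VI, §2.3, Theorem 4].

**Lemma 4.5.** Let $F\subset\mathbb R^3$ be closed. Suppose that numbers $f_x$ and vectors $g_x$, $x\in F$, are bounded by $C$ and satisfy
$$\|g_x-g_y\|\le C\|x-y\|,\qquad |f_y-f_x-g_x\cdot(y-x)|\le C\|x-y\|^2. \tag{22}$$
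Then they are the values and gradients on $F$ of a function $f\in C^1(\mathbb R^3)$ that is $C^\infty$ outside $F$. Both $\sup|f|$ and the Lipschitz constant of $\nabla f$ are at most an absolute multiple of $C$.

Near $F$, the extension in [10] is a smooth average of the affine functions attached to the points of $F$ nearest to the Whitney cubes. It is therefore affine near each isolated point of $F$.

We can now prove the main result.

**Theorem 4.1.** Let $n\ge3$, $\gamma>0$, $0<\sigma_1<1/3$ and $\sigma_1<\sigma_2<1$. There are positive constants $L_0,\Delta_0,\varepsilon_0$, depending only on $\gamma,\sigma_1,\sigma_2$, such that for every $0<\varepsilon<\varepsilon_0$ there exist

* a function $f$ and a point $x_0$ satisfying Assumptions A and B with $L=L_0$ and $\Delta=\Delta_0$,
* observed values with $|\tilde f-f|\le\exp(-\varepsilon^{-6})$, and
* an infinite run of Algorithm 1 with $\|g_k\|>\varepsilon$ for all $k$.

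Every step satisfies the strong Wolfe conditions for both $f$ and $\tilde f$. The function $f$ is $C^\infty$ outside two points. For each finite $K$, the first $K$ steps can also be realized with $f,\tilde f\in C^\infty(\mathbb R^n)$ and the same bounds.

**Proof:** We use the sequence constructed above. It has $\|g_k\|>\varepsilon/2$, and we shall obtain errors of size at most $\exp(-64\varepsilon^{-6})$. Replacing $\varepsilon$ by $2\varepsilon$ then gives the statement.

*Values within a phase.* On an ordinary or short step, $\rho_k=1-o(1)$ and $\mu_k\ge\gamma\|g_k\|^2$. Formula (2) therefore returns the prescribed $y_k^*$ provided that $\tilde f_k-\tilde f_{k+1}$ equals
$$P_k=-\tfrac12(g_k+g_{k+1})\cdot s_k+\frac{(\mu_k-\gamma\|g_k\|^2-\lambda_k)\|s_k\|^2}{6\rho_k}.$$

On an ordinary step set $f_k-f_{k+1}=P_k$. By (13), $P_k=O(\|s_k\|^2)$ and
$$P_k\ge\Big(\frac{1-\kappa}{2}-\frac{1+\kappa}{6\rho_k}\Big)|g_k\cdot s_k|\ge\sigma_1|g_k\cdot s_k|.$$

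On the short step of phase $j$ set $f_k-f_{k+1}=\frac12|g_k\cdot s_k|$. Since $\mu_k=M_j$ and $\|s_k\|=(1+o(1))\mu r_j/M_j$, the discrepancy $\delta_j=P_k-(f_k-f_{k+1})$ satisfies $0<\delta_j\le1/M_j$.

Define $\tilde f_k-f_k$ to be the sum of the $\delta_j$ over all short steps not yet completed at $x_k$. Then $\tilde f_k-\tilde f_{k+1}=P_k$ on all ordinary and short steps, and
$$0\le\tilde f_k-f_k\le2\cdot4^{-N_0}\le\exp(-64\varepsilon^{-6}).$$

*Values between phases.* One additive constant remains free in each phase. Give the last point of phase 0 the value 1. The total decrease in that phase is $O(\varepsilon^2+N_0\mu^2\varepsilon^2)=O(1)$.

Give the first point $x$ of phase $j\ge1$ the value $\varepsilon E_j\cdot x$. The total decrease in this phase is $O(\sum\|s_k\|^2)=O(r_jD_j)$. Hence all its points satisfy
$$f_k=\varepsilon E_j\cdot x_k+O(r_jD_j),\qquad g_k=\varepsilon E_j+O(r_j). \tag{23}$$

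The first long step decreases $f$ by $1-O(\varepsilon)$, while $|g_k\cdot s_k|=O(\varepsilon)$. By Lemma 4.4, the long step after phase $j\ge1$ decreases $f$ by $(\frac13+o(1))\varepsilon D_j$, while
$$|g_k\cdot s_k|=O(r_j\varepsilon^{-4})=O(\varepsilon^2D_j).$$
Thus every step gives sufficient decrease in $f$. The errors are nonincreasing, so the same is true for $\tilde f$. The strong curvature condition was proved in Lemmas 4.2 and 4.3.

*Interpolation.* All $f_k$ and $g_k$ are $O(1)$. We verify (22) with $C=O(1)$. This is immediate for points at distance at least 1. By Lemma 4.4, two cases remain.

First, let $x_i$ and $x_k$ lie in one phase, joined by a path of length $S$. By (13), the gradient varies by $O(S)$ along the path. On each of its steps, $f_l-f_{l+1}$ and $g_l\cdot s_l$ are $O(\|s_l\|^2)$. Hence $f_k-f_i=O(S^2)$ and
$$|g_i\cdot(x_k-x_i)|\le\sum_l\big(|g_l\cdot s_l|+\|g_i-g_l\|\,\|s_l\|\big)=O(S^2).$$
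Since $S\le6\|x_k-x_i\|$, (22) follows.

Second, let the points lie in phases $1\le j<j'$ of equal parity. By Lemma 4.4, their distance is at least $D_j/3$. Subtracting the linear function $\varepsilon E_j\cdot x$ does not change the expressions in (22). By (23), it leaves values $O(r_jD_j)$ and gradients $O(r_j)$. Since $r_j\le D_j$, (22) follows again.

The data extend by continuity to the two accumulation points, and Lemma 4.5 supplies a bounded interpolant. Add to it $\phi(\|x\|)$, where $\phi$ is smooth, vanishes on an interval $[0,t]$ with $t>\sup\|x_k\|$, has $0\le\phi''\le1$, and tends to infinity. The resulting $f$ satisfies Assumptions A and B with constants $O(1)$. Every iterate is isolated, so $f$ is smooth outside the two accumulation points.

Set $\tilde f(x_k)=\tilde f_k$, and $\tilde f=f$ elsewhere. By (8) and the choice of values, the sequence is a run of Algorithm 1.

For finite $K$, interpolate only $x_0,\dots,x_K$, and add the errors by smooth bumps with disjoint supports. For $n>3$, add half the squared norm of the remaining coordinates to both functions, and start those coordinates at zero. ∎

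Let $\delta_*(\varepsilon)$ be the supremum of the error levels for which every infinite run, on every problem satisfying Assumptions A and B with given $n,L,\Delta$, contains an iterate with $\|g_k\|\le\varepsilon$. The three theorems combine as follows.

**Corollary 4.1.** If $n\le2$, then $\delta_*(\varepsilon)=\infty$. If $n\ge3$, $\sigma_1<1/3$, $L\ge L_0$ and $\Delta\ge\Delta_0$, then for all small $\varepsilon$,
$$\varepsilon^{-6}\le\ln\frac1{\delta_*(\varepsilon)}\le C\varepsilon^{-6}.$$

**Remark 4.1.** In the example the error cancels from $\vartheta_k$ except on the short steps, so only $O(\log K)$ of the first $K$ corrections are affected. On a short step $\vartheta_k=6\delta_j=O(\|s_k\|)$, and the bound $|\vartheta_k|=O(\|s_k\|)$ holds on the other steps as well. Hence this bound cannot replace the estimate $|\vartheta_k|=O(\|s_k\|^2)$ on which the convergence proof in [1] rests.

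## 5 Conclusion

With exact Lipschitz gradients, $n\ge3$, $\sigma_1<1/3$ and arbitrary Wolfe steps, the guarantee of [1] extends only to exponentially small errors in the function values. In the worst case, on the order of $\varepsilon^{-6}$ correct digits are necessary and sufficient for tolerance $\varepsilon$. Three is the least dimension in which an infinite run can stay away from stationarity, and an upper cap on $\vartheta_k/\|s_k\|^2$ excludes such runs in every dimension. The example uses specially chosen errors and steps, and we make no claim about random errors or about a particular line search routine.
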